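# Exact Dissipative Behavior Synthesis for Distributed Data-driven Predictive Control above a Horizon Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies distributed data-driven predictive control (DDPC) of linear time-invariant (LTI) networks from noise-free data. In the architecture of Yan, Bao and Huang, each controller enforces a local quadratic difference form (QdF) condition, and a consensus constraint reconciles the predictions. We let the local conditions involve the predicted samples, and we show that locality then costs no dissipativity performance once the horizon passes a threshold given by ranks of data matrices. The threshold is finite under a connectivity condition. Above it, with enough past samples and for supply rates that are nonpositive in the absence of disturbances, one set of linear matrix inequalities (LMIs) is necessary and sufficient for a recursively feasible, strictly dissipative local design with QdF storage. If the LMIs are infeasible, no centralized controller of any finite memory, linear or not, meets this specification. For arbitrary QdF supply rates, a longer horizon lets local conditions admit exactly the actions that are safe for a given storage function. The threshold is sharp in the worst case: below it, every stable network, augmented with local references, has an achievable gain specification that no design with a prescribed number of local conditions can meet.

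## I. Introduction

Large process networks are usually operated by several controllers, each of which sees a few variables, and records of operation are often easier to obtain than models. The behavioral framework suits this situation. Interconnection is the sharing of variables, sufficiently rich data span the finite-length behavior [2], and dynamic performance requirements can be written as dissipativity with respect to QdFs [3], [4].

Yan, Bao and Huang [1] combined these ideas into a DDPC scheme. Their main result, [1, Theorem 12], proposes LMIs as a sufficient test for local QdF conditions that make the network dissipative and leave the disturbance free. It gives no information when the LMIs are infeasible. It also leaves open how much performance is lost by requiring the conditions to be local.

The exact results we know of concern other problems. Centralized dissipativity synthesis is classical for known models [4]–[6]. For static supply rates, it has recently been solved from noisy input-state data [7] and input-output data [8]. Dynamic supply rates are treated in [9] for analysis. For networks, the data-based conditions of [10], [11] allow noise but are only sufficient. The implementability criteria of [12], [13] do not synthesize a causal dissipative controller. Conditions under which locality leaves the performance of model-based localized predictive control unchanged are given in [14]; they do not concern dissipativity under a free disturbance.

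In this paper, the design problem of [1] receives a necessary and sufficient solution when the horizon is long enough. We keep the controller variables, the network and the consensus constraint of [1]. The one change to the architecture is that a local QdF may involve all samples of the local prediction. Predicted samples are never applied to the plant, yet all controllers must agree on them, so they can be used to coordinate the current action. We measure this resource by an index $\kappa$, computed from data, and compare it with the number $m$ of manipulated variables. For exact data from a causal LTI plant, and for QdF storage functions, we prove the following.

1. Suppose that $\kappa\ge m$, that the past window is long enough, and that the supply is nonpositive when the disturbance vanishes. Then strict dissipativity can be achieved by convex local conditions if and only if it can be achieved centrally, and this holds if and only if certain LMIs are feasible (Theorem 5).
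2. For larger $\kappa$, local and centralized control are equivalent for every QdF supply rate, without strictness, and the local conditions can admit every safe action (Theorem 6).
3. The requirement $\kappa\geq m$ cannot be weakened on any stable network, once local references are added and the number of local conditions is bounded (Theorem 7).

The index grows linearly with the horizon under a connectivity condition (Proposition 3). For the example of [1], four predicted steps give $\kappa\ge m$. We also show that the test of [1, Theorem 12] is not necessary and, as stated in the arXiv version, not sufficient either.

Several tools are borrowed. The partition formula for $\kappa$ and the coding argument behind Theorem 1 are real-field counterparts of results on communication for omniscience [15]–[18] and matroidal undirected networks [19]. The LMIs follow the elimination approach of [5], [6], with a partial inversion of the storage matrix of the kind used in [20]. The lower bound uses the splicing argument of communication complexity [21]. To our knowledge, their application to prediction horizons, and Theorems 5–7, are new.

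Section II formulates the problem. Section III determines what local conditions can express, and Section IV derives the LMIs. Section V contains the main results, Section VI gives examples and Section VII concludes. The longer proofs are in the Appendix.

**Notation.** We write $\mathcal N=\{1,\dots,N\}$, $\mathbb S^n$ for the symmetric $n\times n$ matrices and $A^\dagger$ for the Moore–Penrose inverse. Vertical and diagonal stacking are denoted by $\operatorname{col}$ and $\operatorname{diag}$. A symmetric matrix is identified with its form, $X(x)=x^\top Xx$. Let $\mathcal Z$ be a space of vectors with $N$ blocks and let $S\subset\mathcal N$. Then $\pi_S\mathcal Z$ is its projection onto the blocks in $S$, and $\mathcal Z^S$ is the subspace of its vectors that vanish outside these blocks.

## II. Preliminaries and Problem Formulation

### A. Behaviors and Data

Controller $j\in\mathcal N$ has the variable $c^j$, called $w_c^j$ in [1]. It consists of the manipulated variable $u^j$, the local measurements and the signals exchanged with neighbors. Put $c=\operatorname{col}\{c^j\}$ and $u=\operatorname{col}\{u^j\}\in\mathbb R^m$, with $m\ge1$. Unless stated otherwise, $N\ge2$.

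Let $w$ collect $c$ and the plant variables. Let $\mathfrak B$ be the behavior of $w$ determined by the subsystems and all network interconnections, before any control law is imposed. Its restriction to $L$ consecutive samples is $\mathfrak B_L$, and its state cardinality is $\mathtt n(\mathfrak B)$. Two assumptions hold throughout.

- **(A1)** $\mathfrak B$ is an LTI behavior on $\mathbb Z$. It has an input/output partition with input $(u,d)$ and a proper transfer matrix. Here $d$ is the variable that must remain free.
- **(A2)** For each length $L$ used below, a data matrix with column span $\mathfrak B_L$ is available.

Assumption (A2) is also the starting point of [1, Section V], where the matrix is assembled from local Hankel matrices.

Fix $\ell\geq1$ no smaller than the lag of $\mathfrak B$ and the order of the supply rate. Let $L\ge\ell$ and consider a window $\hat w\in\mathfrak B_{L+1}$ on $[k-L,k]$. We write $w_-$ and $w_+$ for its first and last $L$ samples, and $c_-$, $c_+$ for their $c$-components. By (A1), the map $\hat w\mapsto(w_-,u(k),d(k))$ is a bijection onto $\mathfrak B_L\times\mathbb R^m\times\mathbb R^{\dim d}$. Every window extends to a longer one in both directions.

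### B. Dissipativity

The supply rate $s$ is a QdF, that is, a quadratic form in $w(k-\ell),\dots,w(k)$.

A *controller with memory* $L\ge\ell$ assigns a nonempty set $\mathcal U(c_-)\subset\mathbb R^m$ of actions to the measured part $c_-$ of each $w_-\in\mathfrak B_L$. It may be centralized, nonlinear and set-valued. It is *dissipative* if there are a quadratic form $V\ge0$ on $\mathfrak B_L$ and a number $\epsilon\ge0$ such that

$$
s(\hat w)+V(w_-)-V(w_+)\ge\epsilon\|\hat w\|^2\quad\text{for all }\hat w\in\mathfrak B_{L+1}\text{ with }u(k)\in\mathcal U(c_-).\tag{1}
$$

It is *strictly dissipative* if $\epsilon>0$ is possible. An action exists after every past and $d(k)$ is unrestricted. Recursive feasibility and freedom of $d$ are therefore part of the definition.

### C. Problem Formulation

Fix $L^-\ge\ell$ and $L^+\ge0$. A *plan* $\bar c=\operatorname{col}\{\bar c^j\}$ is the $c$-component of a trajectory of $\mathfrak B$ on $[k-L^-,k+L^+]$. Let $\mathcal P$ be the space of plans. The relation $\bar c\in\mathcal P$ is the consensus constraint of [1].

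The *committed part* of a plan is the selection of entries $\omega=(c_-,u(k))$. It ranges over a space $\Omega$, the product of the space of measured pasts and $\mathbb R^m$.

Suppose that each controller imposes finitely many inequalities

$$
\bar c^{j\top}\Phi^j_i\,\bar c^j\ge0 .\tag{2}
$$

An action $u$ is *admitted* at $c_-$ if some plan with committed part $(c_-,u)$ satisfies all of them. We call (2) a *local design* if an action is admitted at every measured past. A local design is thus a controller with memory $L^-$. The conditions in [1, Theorem 12] are of the form (2), with no dependence on samples after time $k$.

**Problem 1.** Decide from the data whether a (strictly) dissipative local design exists. If so, construct one, together with a DDPC procedure that minimizes a separable cost subject to it.

## III. Sharing of Finite-Length Behaviors

We begin with a case that shows the mechanism.

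**Example 1.** Let $y(k+1)=u(k)$, $c^1=(d,y)$ and $c^2=(u,y)$. Neither controller can express the law $u(k)=d(k-1)$. With $L^+=2$, however, the first can require $\bar y(k+2)=d(k-1)$ and the second can require $u(k)=\bar y(k+2)$. Together these conditions admit exactly the desired action. They are always feasible, because $\bar y(k+2)$ is set by the planned input $\bar u(k+1)$.

To quantify this effect, let $\mathcal G$ be a partition of $\mathcal N$ and let $\mathcal Z$ be a space of vectors with $N$ blocks. Define

$$
D_{\mathcal G}(\mathcal Z)=\dim\Big(\mathcal Z\Big/\bigoplus_{C\in\mathcal G}\mathcal Z^C\Big)=\sum_{C\in\mathcal G}\dim\pi_{\mathcal N\setminus C}\mathcal Z-(|\mathcal G|-1)\dim\mathcal Z.\tag{3}
$$

Let $\mathcal P_0$ be the space of plans with $\omega=0$. The *sharing index* is

$$
\kappa=\min_{|\mathcal G|\ge2}\frac{D_{\mathcal G}(\mathcal P_0)}{|\mathcal G|-1}.\tag{4}
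$$

It is determined by ranks of data matrices. Indeed, if $\mathcal F_\omega$ and $\mathcal F^S$ are the data rows for $\omega$ and for the controllers in $S$, then
$$\dim\pi_S\mathcal P_0=\operatorname{rank}\operatorname{col}(\mathcal F_\omega,\mathcal F^S)-\operatorname{rank}\mathcal F_\omega .$$

**Theorem 1.** For an integer $r\ge1$, the following are equivalent.

(i) $\kappa\ge r$.

(ii) For every linear map $\Lambda:\Omega\to\mathbb R^r$ there are matrices $G^1,\dots,G^N$ such that

$$
\{(\omega,G^1\bar c^1,\dots,G^N\bar c^N):\bar c\in\mathcal P\}=\Big\{(\omega,v^1,\dots,v^N)\in\Omega\times(\mathbb R^r)^N:\sum_jv^j=\Lambda\omega\Big\}.\tag{5}
$$

*Proof.* See Appendix A.

In words, the global quantity $\Lambda\omega$ is a sum of local shares, and the uncommitted part of the plan can redistribute these shares arbitrarily.

**Corollary 2.** Let $\kappa\ge m$. For every matrix $K$ there are matrices $G^j$ such that, for every $\eta\ge0$, the conditions

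$$
\eta^2\|c^j_-\|^2-\|G^j\bar c^j\|^2\ge0,\qquad j\in\mathcal N,\tag{6}
$$

form a local design that admits exactly the actions with

$$
\|u(k)-Kc_-\|\le\eta\sum_j\|c^j_-\|.\tag{7}
$$

*Proof.* Apply (5) to $\Lambda\omega=u(k)-Kc_-$. The sum of centered balls of radii $\eta\|c_-^j\|$ is the centered ball whose radius is their sum. ∎

We next estimate the horizon required. Let $\mu(S)$ be the normal rank of the transfer matrix from $(u,d)$ to $\{c^j\}_{j\in S}$, and put

$$
\kappa_\infty=\min_{|\mathcal G|\ge2}\Big\{\frac1{|\mathcal G|-1}\sum_{C\in\mathcal G}\mu(\mathcal N\setminus C)-\mu(\mathcal N)\Big\}.\tag{8}
$$

We call the network *coupled* if $\mu(S)+\mu(\mathcal N\setminus S)>\mu(\mathcal N)$ for every nonempty proper subset $S$.

For a simple sufficient condition, join two controllers whenever they hold a common signal with a nonzero transfer function from $(u,d)$. If this graph is connected, the network is coupled, since the row spaces on the two sides of each cut intersect nontrivially.

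**Proposition 3.** For all $L^-\ge\ell$ and $L^+\ge0$,

$$
\kappa_\infty L^+-3\mathtt n(\mathfrak B)\le\kappa\le\kappa_\infty(L^++1)+3\mathtt n(\mathfrak B).\tag{9}
$$

If the network is coupled, then $\kappa_\infty\ge1/(N-1)$. Otherwise $\kappa_\infty=0$.

*Proof.* See Appendix B.

## IV. Dissipativity Synthesis from Data

This section treats supply rates that satisfy the sign condition

$$
s(\hat w)\le0\quad\text{for every }\hat w\in\mathfrak B_{\ell+1}\text{ on which }d\text{ vanishes}.\tag{10}
$$

Examples are the weighted gain supplies $\|p(\sigma^{-1})d\|^2-\|q(\sigma^{-1})w\|^2$, where $\sigma$ is the shift and $p,q$ are polynomial matrices, and the passivity supplies $d^\top y$. No invertibility or minimum-phase property is required.

### A. Coordinates

Let $n=\dim\mathfrak B_\ell$, so that $n\geq\ell$. Select $n$ entries $x=\operatorname{col}(x_1,x_2)$ that are coordinates on $\mathfrak B_\ell$, where $x_2$ consists of the $\ell$ samples of $d$. Then
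$$z=\operatorname{col}(a,b),\qquad a=\operatorname{col}(x_1,u(k)),\qquad b=\operatorname{col}(x_2,d(k))$$
are coordinates on $\mathfrak B_{\ell+1}$. If $\mathcal F$ spans $\mathfrak B_{\ell+1}$ and $\mathcal F_z$ denotes its rows for $z$, the window with coordinates $z$ is $\mathcal F\mathcal F_z^\dagger z$.

Let $x^+$ be the coordinates of the last $\ell$ samples of this window. The data thus give matrices with $x=Ez$, $x^+=F_+z$ and $s=z^\top\Phi z$. They have the form

$$
F_+=\begin{bmatrix}F_{1a}&F_{1b}\\0&F_{2b}\end{bmatrix},\qquad
\Phi=\begin{bmatrix}-Z^\top Z&\Phi_{ba}^\top\\\Phi_{ba}&\Phi_{bb}\end{bmatrix},\tag{11}
$$

where $Z$ exists by (10). Let the columns of $U_c$ and $U_u$ be bases of $\{z:c(k)=0\}$ and $\{z:u(k)=0\}$, respectively.

### B. The Synthesis Conditions

The decision variables are $X\in\mathbb S^n$, $Y\in\mathbb S^{\dim x_1}$, $W\in\mathbb S^{\dim x_2}$ and matrices $T,M_1,M_2$. Put

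$$
J=\begin{bmatrix}I&T\end{bmatrix},\quad
\widehat W=\operatorname{diag}(0,W),\quad
\mathcal A=\begin{bmatrix}Y&-T&0\\M_1&M_2&0\end{bmatrix},\quad
\mathcal E=\begin{bmatrix}0&I&0\\0&0&I\end{bmatrix}.
$$

The columns of $\mathcal A$ and $\mathcal E$ are partitioned like $(x_1,x_2,d)$, and their rows like $a$ and $b$, respectively. Let

$$
\Xi=\operatorname{diag}(Y,W,0)+\mathcal E^\top(\Phi_{bb}-F_{2b}^\top WF_{2b})\mathcal E+\mathcal E^\top\Phi_{ba}\mathcal A+\mathcal A^\top\Phi_{ba}^\top\mathcal E .
$$

Consider the following LMIs, in which $*$ is determined by symmetry and empty matrices impose no condition:

$$
W>0,\qquad\begin{bmatrix}X-\widehat W&*\\J&Y\end{bmatrix}>0,\tag{12a}
$$

$$
U_c^\top(\Phi+E^\top XE-F_+^\top XF_+)U_c>0,\tag{12b}
$$

$$
\begin{bmatrix}U_u^\top(\Phi+E^\top XE-F_+^\top\widehat WF_+)U_u&*\\JF_+U_u&Y\end{bmatrix}>0,\tag{12c}
$$

$$
\begin{bmatrix}\Xi&*&*\\F_{1a}\mathcal A+(F_{1b}+TF_{2b})\mathcal E&Y&*\\Z\mathcal A&0&I\end{bmatrix}>0.\tag{12d}
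$$

Their size does not depend on $L^-$ or $L^+$.

**Proposition 4.** Assume (10). If a strictly dissipative controller of some memory $L\ge\ell$ exists, then (12) is feasible. Conversely, if (12) is feasible, then for every $L\ge n$ some linear law $u(k)=Kc_-$ with memory $L$ is strictly dissipative.

*Proof.* See Appendix C.

## V. Distributed Control Design

### A. Existence of the Desired Controlled Behavior

We can now state the main result.

**Theorem 5.** Assume (A1), (A2) and (10). Let $L^-\ge n$ and $\kappa\ge m$. Then the following are equivalent.

(i) Some controller, of any memory and possibly centralized and nonlinear, is strictly dissipative.

(ii) The LMIs (12) are feasible.

(iii) A strictly dissipative local design exists.

(iv) A strictly dissipative local design exists with one inequality per controller, of the form (6) with $\eta>0$.

For each such design there are a positive definite $V$ and numbers $0\le\lambda<1$, $\beta\ge0$ such that every controlled trajectory satisfies

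$$
V(w_+)\le\lambda V(w_-)+\beta\sum_{i=0}^{\ell}\|d(k-i)\|^2.\tag{13}
$$

On a coupled network, $\kappa\ge m$ holds whenever $L^+\ge(m+3\mathtt n(\mathfrak B))/\kappa_\infty$.

*Proof.* See Appendix D.

Inequality (13) gives exponential input-to-state stability of all variables in the network.

The equivalence of local and centralized control needs neither (10) nor strictness if the horizon is longer. Fix $s$ and a quadratic form $V\ge0$ on $\mathfrak B_{L^-}$. Call $\omega\in\Omega$ *safe* if the inequality in (1) holds with $\epsilon=0$ for every $\hat w\in\mathfrak B_{L^-+1}$ with $(c_-,u(k))=\omega$.

**Theorem 6.** Let $s$ be any QdF supply rate and let $\kappa\ge\dim\Omega$. Then the following are equivalent.

(i) Some controller with memory $L^-$ is dissipative with storage $V$.

(ii) Every measured past has a safe action.

(iii) Some local design is dissipative with storage $V$.

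In that case, a local design with at most two inequalities per controller admits exactly the safe actions.

*Proof.* See Appendix E.

Since $\dim\Omega$ does not depend on $L^+$, the hypothesis on $\kappa$ holds on every coupled network for large $L^+$.

### B. Sharpness of the Horizon Condition

Given $\mathfrak B$, let $\mathfrak B^e$ be obtained by appending to each $c^j$ a free reference $e^j\in\mathbb R^m$ that enters no equation. The free variable is now $(d,e)$. The new entries are private, so $\kappa$ and $m$ are unchanged. Consider the supply rate

$$
s_\gamma=\gamma^2\big(\|d(k)\|^2+\|e(k)\|^2\big)-\Big\|u(k)-\sum_je^j(k-1)\Big\|^2,\tag{14}
$$

which satisfies (10).

Put $L_0=\max\{1,\mathtt n(\mathfrak B)\}$. This number bounds the lags of $\mathfrak B$ and of its projection onto $c$. The futures that can follow a zero measured past, and hence $\kappa$, are therefore the same for all $L^-\ge L_0$.

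**Theorem 7.** Suppose that $\mathfrak B$ is stable, in the sense that $w(k)\to0$ whenever $(u,d)$ is eventually zero. Let $L^+$ be such that $\kappa<m$ for $L^-\ge L_0$. Then the following hold for $\mathfrak B^e$ and $s_\gamma$.

(i) For every $\gamma>0$, a strictly dissipative centralized controller exists.

(ii) For every integer $\nu\geq1$ there is $\gamma_0>0$ such that, for all $0<\gamma<\gamma_0$ and all $L^-\ge L_0$, no local design with at most $\nu$ inequalities per controller is dissipative.

*Proof.* See Appendix F.

Part (ii) covers nonconvex local conditions and every storage function. In particular, a longer past cannot compensate for a short prediction.

Conditions that ignore the samples after time $k$ admit the same actions as they do with $L^+=0$. If $\kappa<m$ at $L^+=0$, the class of conditions used in [1, Theorem 12] is therefore subject to this loss, however its coefficients are chosen.

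### C. DDPC Implementation Procedure

The offline design is centralized, as in [1]. One solves (12), constructs $K$ as in Appendix C and chooses $L^+$ with $\kappa\ge m$. The matrices $G^j$ and the number $\eta$ are then obtained as in Appendices A and D. Online, the controllers solve

$$
\min_{\bar c}\ \sum_jJ^j(\bar c^j)\quad\text{s.t.}\quad
\bar c\in\mathcal P,\quad\bar c^j_-=c^j_-,\quad\|G^j\bar c^j\|\le\eta\|c^j_-\|\quad(j\in\mathcal N),\tag{15}
$$

where $J^j$ are the local costs, and they apply $u(k)$. The feasible set is convex and nonempty at every step. The guarantees hold for every feasible plan, whether or not it is optimal. As in [1], the consensus constraint must be met within each sampling period.

**Remark 1.** The partitions need not be enumerated. Choose the $m$ rows of $H=[H^1\ \cdots\ H^N]$ in $\mathcal P_0^\perp$. By Appendix A, $\kappa\ge m$ holds exactly when some choice gives $\operatorname{diag}\{H^j\}$ the largest possible rank, $m(N-1)$, on $\mathcal P_0$. In that case a generic choice does so.

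**Remark 2.** The shares restrict the predicted samples and may thereby affect the cost. Suppose that the cost involves only samples up to $k+L_J$, and include all of these in $\omega$. The proofs of Theorem 1 and Proposition 3 apply unchanged. Hence, if $\kappa_\infty(L^+-L_J)\ge m+3\mathtt n(\mathfrak B)$, the $G^j$ can be chosen so that (15) has the same optimal value as the centralized problem with (7) in place of the local inequalities.

**Remark 3.** Corollary 2 uses only that $\mathcal P$ is a subspace in which every measured past can be followed by every action. It therefore also applies to an inexact predictor with this property and with $\kappa\ge m$. Taking $\eta=0$ then implements locally any law $u(k)=Kc_-$, such as one designed from noisy data as in [8]. We make no claim that (12) is exact for noisy data.

## VI. Numerical Examples

### A. The Four-Unit Network

Consider the network of [1, Example 1 and Section VI], with $y^2$ as the signal shared by the first controller. Up to repeated entries,

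$$
c^1=(u_c^1,d,y^1,y^2,y^3),\qquad c^2=(u_c^3,y^2,y^3,y^4),\qquad c^3=(u_c^4,y^3,y^4).
$$

The disturbance is scalar and all other signals have dimension two, so $m=6$. Let $L^-\ge4$. A plan in $\mathcal P_0$ then starts from rest, with $u(k)=0$.

All subsystems are strictly proper. The maps $u_c^i\mapsto y^i$ and $y^1\mapsto y^2$ have invertible first Markov parameters. Consequently, in $\mathcal P_0$:

- $y^2$, $y^3$ and $y^4$ vanish up to time $k+1$;
- $y^3$ and $y^4$ are free from time $k+2$;
- $y^2(k+2)$ ranges over a line, through $d(k)$, and $y^2$ is free from time $k+3$.

For $L^+\ge2$, the signals $y^2,y^3,y^4$ thus have $2L^+-3$, $2L^+-2$ and $2L^+-2$ independent entries.

Each subsystem equation involves the variables of a single controller. Hence $\bigoplus_C\mathcal P_0^C$ consists exactly of the plans in $\mathcal P_0$ whose signals shared between different blocks vanish. This gives the following values.

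| Partition | Shared signals | $D_{\mathcal G}(\mathcal P_0)$ |
|---|---|---|
| $\{1\},\{2,3\}$ | $y^2,y^3$ | $4L^+-5$ |
| $\{3\},\{1,2\}$ | $y^3,y^4$ | $4L^+-4$ |
| $\{2\},\{1,3\}$ | $y^2,y^3,y^4$ | $6L^+-7$ |
| $\{1\},\{2\},\{3\}$ | $y^2,y^3,y^4$ | $6L^+-7$ |

Therefore $\kappa=3L^+-7/2$ for $L^+\ge2$, and $\kappa=0$ for $L^+\le1$. The condition $\kappa\geq m$ holds exactly when $L^+\ge4$. With four predicted steps and $L^-\ge n$, these three controllers achieve strict dissipativity for every supply rate satisfying (10) for which a centralized controller does.

### B. Comparison with the Earlier Test

We use the notation of [1, Theorem 12]. In both examples the plant is a single subsystem. The data are impulse responses from rest, one for each input, with long zero padding of the inputs.

**Example 2 (the test is not necessary).** Take one controller and
$$y(k+1)=2y(k)+u(k)+d(k),\qquad c=(u,y),\qquad s=\gamma^2d^2-y^2 .$$
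The data row of $u(k)$ is orthogonal to all past rows. For $z_p$ in the row space of $\mathcal F_{c-}$, we thus have $u(k)=0$ and $\mathcal F_{cc}z_p=\mathcal F_{cm}z_p$.

The conditions of [1] then imply the dissipation inequality on every window with $u(k)=0$. The trajectory $y(k)=2^k$, $u=d=0$, rules this out, so the test is infeasible for every $\gamma$. Yet the law $u(k)=-4y(k-1)-2u(k-1)$ gives $y(k+1)=d(k)+2d(k-1)$ and achieves every $\gamma>3$.

**Example 3 (the test does not ensure joint feasibility).** Let $y^1(k+1)=d(k)$, $y^2(k+1)=y^1(k)$ and $c^j=(u^j,y^j)$, where the $u^j$ affect nothing. Let $s=\gamma^2d^2-(y^2)^2$ with $0<\gamma<1$. Since $y^2(k)=d(k-2)$, no controller is dissipative.

Choose zero storage, the zero form for controller 1, and $-(y^2(k))^2$ for controller 2. The row of $y^2(k)$ is orthogonal to the past rows of $c^2$, so the condition on $\mathcal F_{cm}^2$ holds. The same row equals the measured row of $y^1(k-1)$, so the block inequality reduces to $\gamma^2d(k)^2\ge0$. The rank condition also holds, and the test is passed.

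The step that fails in the proof in [1] is the inclusion $\operatorname{colspan}(P\mathcal F_{cm})\subset\operatorname{colspan}(\operatorname{diag}\{\mathcal F_{cm}^j\})$. In the present design, joint feasibility follows from (5).

## VII. Conclusion

For exact data, QdF storage and supply rates satisfying (10), we have reduced strictly dissipative DDPC design to a necessary and sufficient LMI test, provided that $L^-\ge n$ and $\kappa\ge m$. In this range, local conditions are as powerful as centralized control. The condition on $\kappa$ is met by a finite horizon on every coupled network, and it is sharp in the sense of Theorem 7. Exact tests for a given specification below the threshold, and for noisy local data, remain open.

## Appendix: Proof of Results

### A. Proof of Theorem 1

We use the defect form of Rado's theorem [22], [23].

**Lemma 8.** Let $\{E_j\}_{j\in I}$ be finitely many subspaces of a finite-dimensional vector space and let $\alpha_j\ge0$ be integers. The largest rank of a family consisting of $\alpha_j$ vectors from each $E_j$ is
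$$\min_{S\subset I}\Big\{\sum_{j\in S}\alpha_j+\dim\sum_{j\in I\setminus S}E_j\Big\}.$$

*(ii) ⇒ (i).* Fix a partition $\mathcal G$. By (5), the map $\bar c\mapsto(\sum_{j\in C}G^j\bar c^j)_{C\in\mathcal G}$ sends $\mathcal P_0$ onto the tuples with zero sum. These form a space of dimension $r(|\mathcal G|-1)$. On $\mathcal P_0^C$, all components except the one for $C$ vanish, so that component vanishes too. Hence $D_{\mathcal G}(\mathcal P_0)\ge r(|\mathcal G|-1)$.

*(i) ⇒ (ii).* Let $\mathcal R=\mathcal P_0^\perp$ and $h(S)=\dim\pi_S\mathcal R$. The function $h$ is submodular. Within the blocks in $S$, the orthogonal complement of $\pi_S\mathcal R$ is $\mathcal P_0^S$. Therefore

$$
\sum_{C\in\mathcal G}h(C)-h(\mathcal N)=D_{\mathcal G}(\mathcal P_0)\ge r(|\mathcal G|-1)\tag{16}
$$

for every partition, including the trivial one.

*Step 1: choice of integers.* Write $\alpha(S)=\sum_{j\in S}\alpha_j$. Choose $\alpha\in\mathbb Z^N$ componentwise maximal subject to
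$$\alpha(S)\le h(S)-r\quad\text{for all nonempty }S.$$
Such a vector exists, since sufficiently negative vectors are feasible and each component is bounded above.

Call $S$ tight if equality holds. By maximality, every $j$ lies in a tight set. If $S$ and $S'$ are tight and intersect, then

$$
\alpha(S\cup S')\ge h(S)+h(S')-h(S\cap S')-r\ge h(S\cup S')-r,
$$

so their union is tight. The maximal tight sets thus form a partition. Summing over it and using (16) gives $\alpha(\mathcal N)\ge h(\mathcal N)-r$, so $\mathcal N$ is tight. For every proper subset $S$ it follows that

$$
\alpha(S)=\alpha(\mathcal N)-\alpha(\mathcal N\setminus S)\ge h(\mathcal N)-h(\mathcal N\setminus S)=\dim\mathcal R^S.\tag{17}
$$

In particular, $\alpha_j\ge0$.

*Step 2: a subspace on which every block projection is injective.* For matrices $A^j$ with $\alpha_j$ rows, put
$$\mathcal R'=\{\rho\in\mathcal R:A^j\rho^j=0\text{ for all }j\}.$$
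Then $\dim\mathcal R'\ge h(\mathcal N)-\alpha(\mathcal N)=r$.

Fix $i$ and let $I=\mathcal N\setminus\{i\}$. For $j\in I$, let $E_j$ be the space of functionals on $\mathcal R^I$ that depend only on block $j$. For $S\subset I$,
$$\dim\sum_{j\in I\setminus S}E_j=\dim\mathcal R^I-\dim\mathcal R^S.$$
By (17) and Lemma 8, some choice of the $A^j$ makes $\rho\mapsto(A^j\rho^j)_j$ injective on $\mathcal R^I$.

This is a nonempty Zariski-open condition on the $A^j$, so one choice works for all $i$. With this choice, an element of $\mathcal R'$ that has a zero block is zero.

*Step 3: shares with zero sum.* Let the rows of $H=[H^1\ \cdots\ H^N]$ be $r$ independent elements of $\mathcal R'$. Each $H^{j\top}$ is injective by Step 2.

Suppose that $\sum_j\lambda_j^\top H^j\bar c^j=0$ for all $\bar c\in\mathcal P_0$. Then $\rho=\operatorname{col}\{H^{j\top}\lambda_j\}$ lies in $\mathcal R$. It lies in $\mathcal R'$ because $A^jH^{j\top}=0$. The vector $\rho-H^\top\lambda_1\in\mathcal R'$ has a zero first block and so vanishes. Thus $\lambda_j=\lambda_1$ for all $j$.

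Since $H$ vanishes on $\mathcal P_0$, it follows that $\bar c\mapsto(H^j\bar c^j)_j$ maps $\mathcal P_0$ exactly onto the tuples with zero sum.

*Step 4: shares with a prescribed sum.* On $\mathcal P$ we have $H\bar c=\Lambda'\omega$ for some linear map $\Lambda'$. Every entry of $\omega$ belongs to one controller. Hence $(\Lambda-\Lambda')\omega=\sum_jB^j\bar c^j$, with matrices $B^j$ that involve only committed entries.

Put $G^j=H^j+B^j$. The shares then sum to $\Lambda\omega$. Adding an element of $\mathcal P_0$ to a plan preserves $\omega$ and, by Step 3, changes the shares by an arbitrary tuple with zero sum. This proves (5). ∎

### B. Proof of Proposition 3

Suppose that $\mathcal Z'\subset\mathcal Z$ is defined by requiring certain entries to vanish. Then $\mathcal Z'\cap\bigoplus_C\mathcal Z^C=\bigoplus_C\mathcal Z'^C$, so $D_{\mathcal G}(\mathcal Z')\le D_{\mathcal G}(\mathcal Z)$. Let $\mathcal Z_t$ be the space of plans that vanish before their last $t$ samples. We obtain

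$$
D_{\mathcal G}(\mathcal Z_{L^+})\le D_{\mathcal G}(\mathcal P_0)\le D_{\mathcal G}(\mathcal Z_{L^++1}).
$$

Take a minimal state-space realization of $\mathfrak B$. Let $\mathcal O_S$ and $\mathcal T_S$ be its $t$-step observability and Toeplitz matrices for the outputs $\{c^j\}_{j\in S}$. Then

$$
\operatorname{im}\mathcal T_S\subset\pi_S\mathcal Z_t\subset\operatorname{im}\mathcal O_S+\operatorname{im}\mathcal T_S .
$$

The space on the right has dimension at least $\mu(S)t$, because $\mu(S)$ of these outputs are free. Also $\operatorname{rank}\mathcal T_S\le\mu(S)t$, because the Smith form of the transfer matrix over the formal power series in the delay has $\mu(S)$ nonzero entries. Since $\operatorname{rank}\mathcal O_S\le\mathtt n(\mathfrak B)$,

$$
|\dim\pi_S\mathcal Z_t-\mu(S)t|\le\mathtt n(\mathfrak B).
$$

Insert this in (3) and divide by $|\mathcal G|-1$. The total error is at most $\big(\tfrac{|\mathcal G|}{|\mathcal G|-1}+1\big)\mathtt n(\mathfrak B)\le3\mathtt n(\mathfrak B)$, which gives (9).

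Let $\mathcal M$ be the column space, over the rational functions, of the transfer matrix from $(u,d)$ to $c$. The expression minimized in (8) equals $D_{\mathcal G}(\mathcal M)/(|\mathcal G|-1)$, and its numerator is a nonnegative integer.

If the numerator vanishes, then $\mathcal M=\mathcal M^C\oplus\mathcal M^{\mathcal N\setminus C}$ for $C\in\mathcal G$. This means $\mu(C)+\mu(\mathcal N\setminus C)=\mu(\mathcal N)$, so the network is not coupled. Conversely, such an equality makes the numerator vanish for a partition with two blocks. ∎

### C. Proof of Proposition 4

We use Finsler's lemma: if a quadratic form is positive definite on $\ker B$, then adding $\tau\|B\cdot\|^2$ makes it positive definite for large $\tau$. Below, $u$ and $d$ stand for $u(k)$ and $d(k)$.

*Step 1: meaning of the LMIs.* The formula $P=J^\top Y^{-1}J+\widehat W$, with $Y>0$ and $W>0$, parameterizes all $P>0$. Substitute
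$$x_1=Y\xi-Tx_2,\qquad u=M_1\xi+M_2x_2.$$
As $M_1$ and $M_2$ vary, this describes all laws $u=K_0x$.

With $\theta=\operatorname{col}(\xi,x_2,d)$ we have $a=\mathcal A\theta$, $b=\mathcal E\theta$ and $P(x)=Y(\xi)+W(x_2)$. Moreover,
$$Jx^+=\big(F_{1a}\mathcal A+(F_{1b}+TF_{2b})\mathcal E\big)\theta .$$
By Schur complements, (12) is therefore feasible if and only if there are $X>P>0$ and $K_0$ such that, for $z\ne0$,

$$
s+X(x)-X(x^+)>0\quad\text{if }c(k)=0,\tag{18a}
$$
$$
s+X(x)-P(x^+)>0\quad\text{if }u=0,\tag{18b}
$$
$$
s+P(x)-P(x^+)>0\quad\text{if }u=K_0x.\tag{18c}
$$

*Step 2: necessity of (18a) and (18b).* Let (1) hold with memory $L$ and $\epsilon>0$. After adding $\frac\epsilon2\|\cdot\|^2$ to $V$ and halving $\epsilon$, we may assume $V>0$. Let $\Delta$ denote the left-hand side of (1).

Take a window $\hat w_0$ with zero past and with action in $\mathcal U(0)$. If $\hat w$ has $c_-=0$ and $u=0$, then (1) applies to $\hat w_0+t\hat w$ for all $t$. Letting $t\to\infty$ gives $\Delta(\hat w)\ge\epsilon\|\hat w\|^2$. By Finsler's lemma, $\Delta+\tau\|c_-\|^2$ is positive definite on $\{u=0\}$ for some $\tau>0$.

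Put $\Gamma(w_-)=\sum_{i=1}^L(L+1-i)\|c(k-i)\|^2$. Then

$$
\Gamma(w_-)\ge\|c_-\|^2,\qquad\Gamma(w_-)-\Gamma(w_+)=\|c_-\|^2-L\|c(k)\|^2 .
$$

Let $P(x)$ and $X(x)$ be the minima of $V$ and of $V+\tau\Gamma$ over all $w_-\in\mathfrak B_L$ whose last $\ell$ samples have coordinates $x$. These are quadratic forms with $X\ge P>0$.

Let $z\ne0$ have $u=0$. Take a past attaining $X(x)$ and continue it with the input $(0,d)$. Then
$$s+X(x)-P(x^+)\ge\Delta+\tau\|c_-\|^2>0.$$
If $c(k)=0$, which includes $u=0$, the same lower bound holds for $s+X(x)-X(x^+)$. This proves (18a) and (18b). Adding a small multiple of $I$ to $X$ preserves both and gives $X>P$.

*Step 3: necessity of (18c).* For each $x$, take a past attaining $P(x)$ and an action $u\in\mathcal U(c_-)$. For a fixed $\epsilon'>0$ and all $d$,
$$s+P(x)-P(x^+)\ge\Delta\ge2\epsilon'\|z\|^2 .$$

Let $p=s+P(x)-P(x^+)-\epsilon'\|z\|^2$. Letting $\|d\|\to\infty$ shows that $p$ is positive definite in $d$ alone. Thus $g(x,u)=\min_dp$ is a quadratic form, and for each $x$ it is nonnegative at some $u$.

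By (10), $g(0,u)\le-\epsilon'\|u\|^2$. The maximum of $g(x,\cdot)$ is therefore attained at a linear function $u=K_0x$, and this maximum is nonnegative. This gives (18c).

*Step 4: sufficiency, choice of the action.* Assume (18). For $\zeta\in\mathbb R^n$, put

$$
V_1(x,\zeta)=P(x)+(X-P)(x-\zeta),\qquad q(x,\zeta,u,d)=s+V_1(x,\zeta)-P(x^+),
$$

where $(X-P)(\cdot)$ is the quadratic form of $X-P$. By (18b), $q$ is positive definite in $(x,d)$ when $\zeta=0$ and $u=0$. Hence $q_*(\zeta,u)=\min_{x,d}q$ is a quadratic form.

By (18c), $q$ is positive definite on the subspace $\{u=K_0x\}$, which has dimension $2n+\dim d$. By additivity of inertia under Schur complements, $q_*$ is positive definite on some subspace of dimension $n$.

By (10), $q_*(0,u)\le q(0,0,u,0)\le0$. That subspace thus meets $\{\zeta=0\}$ trivially and is a graph $u=C_c\zeta$. Consequently, $q_c(x,\zeta,d)=q(x,\zeta,C_c\zeta,d)$ is positive definite.

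*Step 5: sufficiency, choice of the update.* Set $u=C_c\zeta$. Let $\mathcal K$ be the kernel of the map $(x,\zeta,d)\mapsto(\zeta,c(k))$, and let $\mathcal K'$ be its $q_c$-orthogonal complement. The map is injective on $\mathcal K'$. Hence there are $A_c$ and $B_c$ with $x^+=A_c\zeta+B_cc(k)$ on $\mathcal K'$.

Define $\zeta^+=A_c\zeta+B_cc(k)$ everywhere. Write $(x,\zeta,d)=\vartheta+\vartheta'$ with $\vartheta\in\mathcal K$ and $\vartheta'\in\mathcal K'$. Then $x^+-\zeta^+=x^+(\vartheta)$, and

$$
s+V_1(x,\zeta)-V_1(x^+,\zeta^+)=q_c(\vartheta')+\big[q_c(\vartheta)-(X-P)(x^+(\vartheta))\big].\tag{19}
$$

The bracket is the left-hand side of (18a) at $\vartheta$. Thus (19) is positive definite in $(x,\zeta,d)$.

*Step 6: finite memory.* Pass to the quotient by the unobservable subspace of $(C_c,A_c)$, and minimize $V_1$ over each coset. The left-hand side of (19) stays positive definite, as is seen by evaluating the original expression at the minimizer. We may thus assume that $(C_c,A_c)$ is observable and of order at most $n$.

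Choose $H_c$ such that $A_0=A_c-H_cC_c$ is nilpotent. For $L\ge n$, define

$$
\zeta(c_-)=\sum_{i=1}^LA_0^{i-1}\big(B_cc(k-i)+H_cu(k-i)\big),\qquad Kc_-=C_c\zeta(c_-).
$$

Since $A_0^L=0$, every window with $u=Kc_-$ satisfies $\zeta(c_+)=A_c\zeta(c_-)+B_cc(k)$, whatever its past. On these windows, the left-hand side of (19) is at least $\epsilon_1\|w(k)\|^2$ for some $\epsilon_1>0$. With $\epsilon=\epsilon_1/(L+1)$, the storage

$$
V(w_-)=V_1(x,\zeta(c_-))+\epsilon\sum_{i=1}^L(L+1-i)\|w(k-i)\|^2
$$

satisfies (1). ∎

### D. Proof of Theorem 5

The implications (iv) ⇒ (iii) ⇒ (i) hold by definition, and (i) ⇒ (ii) follows from Proposition 4.

Assume (ii). Proposition 4 gives $K$, $V$ and $\epsilon>0$ with memory $L^-$. Let $\Delta$ be the left-hand side of (1). By Finsler's lemma, there is $\tau>0$ such that

$$
\Delta+\tau\|u(k)-Kc_-\|^2\ge\tfrac\epsilon2\|\hat w\|^2\quad\text{on }\mathfrak B_{L^-+1}.
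$$

Choose $\eta^2=\epsilon/(4\tau N)$. Under (7), we have $\tau\|u(k)-Kc_-\|^2\le\frac\epsilon4\|c_-\|^2$, so $\Delta\ge\frac\epsilon4\|\hat w\|^2$. Corollary 2 now gives (iv).

For (13), take any strictly dissipative design and assume $V>0$, as in Step 2 of Appendix C. By (11) and Young's inequality, $s\le\frac\epsilon2\|\hat w\|^2+\beta\|b\|^2$ for some $\beta$. Then (1) gives
$$V(w_+)\le V(w_-)-\tfrac\epsilon2\|w_-\|^2+\beta\|b\|^2,$$
which implies (13). The bound on the horizon follows from (9). ∎

### E. Proof of Theorem 6

The implications (iii) ⇒ (i) ⇒ (ii) hold by definition. Assume (ii) and identify $\Omega$ with $\mathbb R^r$. Complete $\omega$ to coordinates $(\omega,z_h)$ on $\mathfrak B_{L^-+1}$. The left-hand side of (1) becomes

$$
\omega^\top\Delta_{11}\omega+2z_h^\top\Delta_{21}\omega+z_h^\top\Delta_{22}z_h .
$$

Since some $\omega$ is safe, $\Delta_{22}\ge0$. Minimizing over $z_h$, as in [1], shows that $\omega$ is safe if and only if

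$$
-\|(I-\Delta_{22}\Delta_{22}^\dagger)\Delta_{21}\omega\|^2\ge0,\qquad
\omega^\top(\Delta_{11}-\Delta_{21}^\top\Delta_{22}^\dagger\Delta_{21})\omega\ge0.\tag{20}
$$

Apply Theorem 1 with $\Lambda=I$. Give each controller $j\ge2$ the condition $-\|G^j\bar c^j\|^2\ge0$. Give controller 1 the conditions (20), with $G^1\bar c^1$ in place of $\omega$. By (5), the committed parts of the feasible plans are exactly the safe ones. ∎

### F. Proof of Theorem 7

We use two facts from real algebraic geometry [24]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map is continuous on each piece of some finite semialgebraic partition of its domain.

**Lemma 9.** Let $f:\Theta\times\mathbb R^p\to\mathbb R^q$ be semialgebraic. There is $r_0>0$ such that, for every $\theta\in\Theta$, the map $f(\theta,\cdot)$ is continuous on some closed ball of radius $r_0$ inside the unit ball.

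*Proof.* The pieces on which $f$ is continuous are described by the signs of finitely many polynomials. For fixed $\theta$, multiply those that do not vanish identically on $\mathbb R^p$. The product is a nonzero polynomial whose degree is bounded independently of $\theta$.

The polynomials within this degree bound that have unit coefficient norm form a compact set. Each has no zero on some closed ball inside the unit ball, and the same ball works for nearby polynomials. A finite subcover gives a common radius $r_0$.

On a ball where the product has no zero, all the signs are constant. The ball thus lies in one piece. ∎

*Part (i).* Use $u(k)=\sum_je^j(k-1)$ with memory $L_0$. The closed loop is a stable linear system with state $w_-$ and input $(d,e)$. A Lyapunov equation gives a quadratic form $V_0\ge0$ and a number $\beta>0$ with

$$
V_0(w_-)-V_0(w_+)\ge\|\hat w\|^2-\beta\big(\|d(k)\|^2+\|e(k)\|^2\big).
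$$

The storage $\gamma^2V_0/\beta$ proves strict dissipativity.

*Part (ii).* All spaces now refer to $\mathfrak B^e$. Choose a partition $\mathcal G$ with $D_{\mathcal G}(\mathcal P_0)<m(|\mathcal G|-1)$.

Let $\mathcal Y$ be the space of plans with zero past, identified with their samples on $[k,k+L^+]$. It is the same for all $L^-\ge L_0$, and it contains $\mathcal P_0$ with codimension $m$. Hence

$$
\dim\Big(\mathcal Y\Big/\bigoplus_C\mathcal P_0^C\Big)=m+D_{\mathcal G}(\mathcal P_0)<m|\mathcal G|.\tag{21}
$$

Select one controller in each block $C$. Consider the pasts that vanish except for the references of the selected controllers at time $k-1$. Denote these values by $e=(e_C)_{C\in\mathcal G}\in\mathbb R^{m|\mathcal G|}$. The plans with such a past are the pairs $(e,f)$ with $f\in\mathcal Y$. Write $u(f)$ for the action in $f$.

*Step 1: a consequence of dissipativity.* Let a local design be dissipative for $s_\gamma$. The zero plan satisfies (2), so the zero action is admitted at the zero past.

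Start from rest at time $k-1$, with $u(k-1)=0$, $d(k-1)=0$ and reference values $e$. At time $k$, apply any admitted action, with zero disturbance and zero references. Adding (1) over these two steps and using $V\geq0$ gives

$$
\Big\|u(f)-\sum_Ce_C\Big\|\le\gamma\|e\|\quad\text{for every feasible plan }(e,f).\tag{22}
$$

*Step 2: two plans that can be spliced.* Restricted to the pairs $(e,f)$, a design is given by $\nu N$ local quadratic forms, after padding with zero forms. Their coefficients $\theta$ lie in a Euclidean space that does not depend on $L^-$.

The set $\Theta$ of those $\theta$ for which every $e$ has a feasible $f$ is semialgebraic. Choose a semialgebraic selection $f(\theta,e)$ of feasible points, and let $r_0$ be given by Lemma 9. This number is independent of the design, of $L^-$ and of $\gamma$.

For the given design, compose $f(\theta,\cdot)$ with the quotient map in (21). On the boundary of the ball from Lemma 9, this is a continuous map from a sphere in $\mathbb R^{m|\mathcal G|}$ to a space of dimension less than $m|\mathcal G|$. By the Borsuk–Ulam theorem, it takes the same value at two antipodal points.

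We thus obtain feasible plans $(e,f)$ and $(e',f')$ with

$$
\|e\|,\|e'\|\le1,\qquad\|e-e'\|=2r_0,\qquad f'-f=\sum_C\delta_C,\quad\delta_C\in\mathcal P_0^C .
$$

*Step 3: splicing.* Choose a block $C$ with $\|e_C-e_C'\|\ge2r_0/\sqrt N$. Let $e''$ be $e$ with $e_C$ replaced by $e'_C$.

The plan $(e'',f+\delta_C)$ agrees with $(e',f')$ for the controllers in $C$, and with $(e,f)$ for all others. It is therefore feasible. Its action is $u(f)$, since $\delta_C\in\mathcal P_0$. Applying (22) to this plan and to $(e,f)$ gives

$$
\frac{2r_0}{\sqrt N}\le\|e_C-e_C'\|\le\gamma(\|e\|+\|e''\|)\le3\gamma .
$$

The claim follows with $\gamma_0=2r_0/(3\sqrt N)$. ∎
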